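# Tight Quasi-Polynomial Bounds under ETH for Wasserstein Training of Bounded One-Layer Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft semi-supervised learning (SSL) predicts a histogram at every vertex of a graph from a few labelled vertices. Yadati et al. (2021) bounded the generalisation gap of a one-layer graph neural network (GNN) for this task, using the Wasserstein loss on $F$ bins on a line and a modified gradient. A small gap does not imply a small error. In this paper, we determine how much computation it takes to make the error nearly optimal. For fixed feature dimension $d$, and bounded features and parameters, we train the network to accuracy $\varepsilon$ in time $(1/\varepsilon)^{O(\kappa^d)}$ times a polynomial in the input length, where $\kappa=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Our main contribution is a matching lower bound: under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor for every fixed $d$, including $d=1$. For constant input features and the adjacency filter, we obtain matching bounds $(F/\varepsilon)^{\Theta(\Delta)}$ under ETH, where $\Delta$ is the maximum degree. Under randomised ETH, no polynomial-time rule for choosing the network's parameters from $m$ samples has excess risk $\mathrm{poly}(F)/m^{\alpha}$, for any $\alpha>0$.

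## 1 INTRODUCTION

Graph convolutional networks (GCNs) Kipf & Welling (2017) are a standard tool for SSL on graphs and hypergraphs. In many networks the labels are histograms, such as the ratings received by a product. The Wasserstein distance is a natural loss for these labels because it accounts for the distance between bins. Yadati et al. (2021) trained GNNs with this loss. They analysed a one-layer network with scalar features, a softmax output and $F$ bins on a line. For a fixed filter spectrum, step size and number of steps, their Theorem 1 gives a generalisation gap of order $F/\sqrt m$, as is known for cross entropy in its dependence on $m$.

However, that theorem concerns a modified gradient, chosen to be Lipschitz, and it does not say that the loss decreases. Indeed, from zero initialisation the modified update changes all logits equally, so the prediction stays uniform. One might hope that a better update would turn the theorem into a bound on the excess risk. The setting looks favourable: there is no hidden layer, and both the features and the ground space are one-dimensional.

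We show that, under standard complexity hypotheses, no efficient update does this, and we measure by how much efficiency fails. Our contributions are as follows.

- We give a quasi-polynomial training algorithm for bins on a line, fixed feature dimension, and bounded features and parameters (Section 3).
- We prove under ETH that its exponent is optimal up to a constant factor, including the $\log\log$ term. The hard instances use equally spaced bins and the usual GCN filter on a cycle (Section 4, Theorem 1).
- For constant input features and the adjacency filter, we show under ETH that the optimal exponent is proportional to the maximum degree. High-precision training is NP-hard already on trees of maximum degree three (Theorem 2).
- We rule out polynomial-time training with a polynomial excess risk bound, under randomised ETH (Corollary 1).

## 2 RELATED WORK

**Graph-based soft SSL:** Histograms have been propagated by optimal transport on graphs Solomon et al. (2014) and on hypergraphs Gao et al. (2019). The analysis of Yadati et al. (2021) adapts the stability argument of Verma & Zhang (2019). We study the same network and loss, with no restriction on how the parameters are found.

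**Learning with a Wasserstein loss:** Frogner et al. (2015) bound the risk of an exact empirical minimiser with softmax output. Mensch et al. (2019) note that a transport loss composed with softmax is not convex. Wasserstein barycenters are NP-hard to compute when the dimension of the ground space grows Altschuler & Boix-Adserà (2022), but are easy on the line.

**Hardness of training:** Training one sigmoidal neuron is hard in unbounded dimension Šíma (2002). Goel et al. (2021) give tight conditional bounds in terms of accuracy for ReLUs, also in unbounded dimension. With two inputs, hardness is known for networks with a hidden ReLU layer Froese & Hertrich (2023); Bertschinger et al. (2023). Ganian et al. (2025) prove NP-hardness for multi-layer ReLU GNNs of width one. These are the closest results to ours. To our knowledge, no earlier hardness result covers a single softmax layer with a scalar input. Tight quasi-polynomial bounds are known in other areas, for example for welfare-maximising approximate Nash equilibria Braverman et al. (2015).

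**Moments and subset sums:** Compressing a search space by matching low moments is an idea we take from Daskalakis & Papadimitriou (2015). Subset sums with prescribed moments were studied by Gandikota et al. (2018). Trading the number of equations against the size of their coefficients is standard in lower bounds for integer programming Jansen & Rohwedder (2019), and forcing discrete choices by maximising a convex function over a box is classical. Our new ingredient is the zigzag construction of Sections 4.2 and 4.3. It ties many parameters to a single bit and lets that bit control an arbitrary non-negative integer vector.

## 3 METHOD

In this section, we define the network and the training problem, and then describe our algorithm.

### 3.1 ONE-LAYER GNN

A one-layer GNN with filter $K$ and input features $X$ outputs the row-wise softmax of $KX\Theta$, where $\Theta\in\mathbb R^{d\times F}$. We call a row $x$ of $KX$ a *filtered feature*. Write $F=n+1$ and let $\theta_0,\dots,\theta_n$ be the columns of $\Theta$. The prediction $p(x,\Theta)$ has cumulative sums

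$$P_i(x,\Theta)=\frac{\sum_{j\le i}e^{\langle x,\theta_j\rangle}}{\sum_{j\le n}e^{\langle x,\theta_j\rangle}}.$$

The bins lie at $0\le b_0\le\dots\le b_n\le1$. For a label $y$ with cumulative sums $Y_i$, the loss is

$$W_1(p,y)=\sum_{i=0}^{n-1}(b_{i+1}-b_i)\,|P_i-Y_i|. \tag{1}$$

### 3.2 THE TRAINING PROBLEM

A training set $S$ consists of $m$ pairs $(x,y)$, one for each labelled vertex. Let $R_S(\Theta)$ be their average loss. Fix integers $d,B\ge1$.

**Bounded training:** Given rational bins, a rational training set with filtered features in $[-1,1]^d$, and $\varepsilon\in(0,1/16]$, find a rational $\Theta$ such that

$$R_S(\Theta)\le\min_{\Theta'\in[-B,B]^{d\times F}}R_S(\Theta')+\varepsilon. \tag{2}$$

Throughout, $\kappa=\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and "poly" without an argument is a polynomial in the bit length of the input. Implied constants may depend on $d$ and $B$. For a multi-index $k$ we use the usual notation $|k|$, $k!$ and $z^k=\prod_l z_l^{k_l}$, with $0^0=1$.

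### 3.3 TRAINING BY DYNAMIC PROGRAMMING

The columns of $\Theta$ interact only through prefix sums of the weights $e^{\langle x,\theta_j\rangle}$. We therefore sweep the bins from left to right and keep a short summary of these sums.

Split the bins into $J$ consecutive *chunks* and fix a finite set $Q\subset\mathbb R^d$. A *candidate* is a matrix whose columns lie in $Q$ and are constant on each chunk. Choosing $\theta$ for chunk $a$ contributes a *signature* $\tau_a(\theta)\in\{-U,\dots,U\}^r$. Let $\pi_a$ be the sum of the first $a$ signatures. Suppose there are $\lambda>0$ and rational linear forms $\Phi_x$ such that, for every candidate, every $a$ and every training feature $x$,

$$\Big|\Phi_x(\pi_a)-\lambda\sum_{j\text{ in the first }a\text{ chunks}}e^{\langle x,\theta_j\rangle}\Big|\le\delta. \tag{3}$$

Call a candidate *admissible* if $\Phi_x(\pi_J)\ge1/2$ for all training features.

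**Lemma 1** *If an admissible candidate exists, one whose risk is within $8\delta$ of the best admissible risk can be found by shortest-path computations on a total of at most $J|Q|(2JU+1)^{2r}$ edges.*

*Proof.* Let bin $i$ lie in chunk $a$, and let $\omega_i$ be the fraction of that chunk up to and including $i$. Put

$$\widetilde P_i=\frac{(1-\omega_i)\Phi_x(\pi_{a-1})+\omega_i\Phi_x(\pi_a)}{\Phi_x(\pi_J)}.$$

By (3), $|\widetilde P_i-P_i|\le4\delta$ for admissible candidates. Substituting $\widetilde P_i$ in (1) therefore changes the risk by at most $4\delta$. The resulting cost of chunk $a$ depends only on $\pi_{a-1}$, $\pi_a$ and $\pi_J$. For each admissible value of $\pi_J$, find a cheapest path from $(0,0)$ to $(J,\pi_J)$ through the states $(a,\pi_a)$. Return the best of these paths. ∎

For bounded training, the signatures are rounded moments of the parameters up to degree $O(\kappa)$, so $r=O(\kappa^d)$. The choices and the running times are in Appendix A.1.

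## 4 THEORETICAL ANALYSIS: MATCHING LOWER BOUND

In this section, we show that order $\kappa^d$ moments can each be made to carry order $\log(1/\varepsilon)$ bits of a hard problem. We first turn pairs of labels into interval constraints. We then use these constraints to force binary choices, and attach an integer vector to each choice. The main results come last. The bins are equally spaced, $b_i=i/n$.

### 4.1 LABELS AS BANDS

Take two labels with cumulative sums $L_i\le U_i$ and give them the same filtered feature. By (1), their losses add up to

$$\frac1n\sum_{i<n}(U_i-L_i)+\frac2n\sum_{i<n}\operatorname{dist}\big(P_i,[L_i,U_i]\big). \tag{4}$$

Up to a constant, the pair penalises the prediction only for leaving the band $[L_i,U_i]$.

### 4.2 ZIGZAGS

A *zigzag* is an integer sequence $A_0,\dots,A_n$ made of $N$ consecutive *segments*. Each segment starts at $0$, moves to a positive value, continues through non-zero values of alternating sign, and ends by returning to $0$. Consequently,

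$$G_j:=|A_j-A_{j-1}|=|A_j|+|A_{j-1}|\ge1. \tag{5}$$

Each step $j$ also has a *colour* $c_j\in\mathbb Z^{d-1}$, which is absent when $d=1$. Put $g_j=(A_j-A_{j-1},c_j)\in\mathbb Z^d$ and $g_0=0$. Let $M$ be an integer bounding all $|A_j|$ and $\|g_j\|_\infty$.

A sign vector $s\in\{\pm1\}^N$ reflects some of the segments. For a step $j$ in segment $u$, let $g_j^s$ be $g_j$ with its first coordinate multiplied by $s_u$, and let $g_0^s=0$. Fix an integer $\Delta\ge3$ and let $I=\{0,\dots,\Delta\}^d$. For $k\in I$ define

$$\mu_k=\sum_{j=0}^n g_j^k\ \text{ if }k_1\text{ is even},\qquad \mu_k=0\ \text{ if }k_1\text{ is odd}.$$

We call $s$ *balanced* if $\sum_j(g_j^s)^k=\mu_k$ for all $k\in I$. The equations with even $k_1$ hold for every $s$.

**The training set:** Let $h=1/(2\Delta M)$. Write $g^+$ and $g^-$ for the steps under the all-plus and all-minus sign vectors, and put

$$Z_k=\frac12\sum_{j=0}^n\Big[(\mathbf 1+hg_j^+)^k+(\mathbf 1+hg_j^-)^k\Big]=\sum_{a\le k}\binom ka h^{|a|}\mu_a. \tag{6}$$

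Then $1\le Z_k\le2^dF$ and $Z_{e_1}=F$. For each $k\in I\setminus\{0\}$ we create two examples with filtered feature $k/\Delta$ and the following band.

| Index $k$ | Band at bin $i$, for $0\le i<n$ |
|---|---|
| $e_1$ | $\big[(i+1-h\lvert A_i\rvert)/F,\ (i+1+h\lvert A_i\rvert)/F\big]$ |
| $e_l$, $l\ge2$ | the single point $\sum_{j\le i}(1+hg_{j,l})/Z_k$ |
| any other | the point $1/Z_k$ if $i=0$, and $[1/Z_k,1]$ if $i\ge1$ |

At $i=n$ every band is $\{1\}$. Since $hM<1$, both endpoints are non-negative and non-decreasing in $i$, so they define valid labels. In all three rows the band at $i=0$ is $\{1/Z_k\}$. There are $m=2(|I|-1)$ examples. By (4), for a constant $R_0$,

$$R_S(\Theta)=R_0+\frac2{mn}\sum_{k\ne0}\sum_{i<n}\operatorname{dist}\big(P_i(k/\Delta,\Theta),[L_{k,i},U_{k,i}]\big). \tag{7}$$

**Lemma 2** *There is an explicit rational $\gamma>0$ with $1/\gamma\le F^5(\Delta M)^{O(\Delta)}$ such that the following hold.*

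1. *If a balanced sign vector exists, then $R_S(\Theta)=R_0$ for some $\Theta\in[-1,1]^{d\times F}$.*
2. *If $\Theta\in\mathbb R^{d\times F}$ satisfies $R_S(\Theta)\le R_0+\gamma$, then the signs $s_u=\operatorname{sgn}(\theta_{j(u),1}-\theta_{0,1})$ form a balanced vector. Here $j(u)$ is the first step of segment $u$.*

To see the idea, write $e^{\theta_{j,1}/\Delta}=1+hz_{j,1}$, normalised so that $z_{0,1}=0$. The first band confines the partial sums of the $z_{j,1}$ to $[-|A_i|,|A_i|]$. Bin $0$ fixes every softmax denominator, and hence fixes $\sum_jz_{j,1}^2$. By (5), the prescribed value is the largest that the band allows. It is attained only by bouncing between the two walls, which can be done in exactly two ways in each segment. The full proof is in Appendix A.2.

### 4.3 ENCODING VECTORS

For an integer $t\ge3$, a *tile* of type $(t,c)$ is the walk

$$1\to2-t\to2\to1-t\to1,$$

with all four steps coloured $c$. Its steps are $-(t-1),\ t,\ -(t+1),\ t$. We build each segment from an opening step $0\to1$, any number of tiles, and a closing step $1\to0$. The opening and closing steps have colour $0$.

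Let $\phi(t,c)$ be a polynomial that is odd in $t$. In the sum of $\phi$ over the steps of a segment, the opening and closing steps cancel. A tile contributes $-D\phi(t,c)$, where

$$D\phi(t,c)=\phi(t+1,c)-2\phi(t,c)+\phi(t-1,c).$$

If segment $u$ contains $v_u(t,c)$ tiles of type $(t,c)$, it follows that

$$\sum_j\phi(g_j^s)=-\sum_{(t,c)}\Big(\sum_us_uv_u(t,c)\Big)D\phi(t,c). \tag{8}$$

**Lemma 3** *Let $q\ge1$ and $\Delta=2q+1$. Let $v_1,\dots,v_N$ be non-negative integer vectors with $q^d$ coordinates, whose entries add up to $V$ in total. There is a zigzag with $n=2N+4V$ and $M=q+3$ for which $s$ is balanced if and only if $\sum_us_uv_u=0$.*

*Proof.* Index the coordinates by the types $(t,c)\in\{3,\dots,q+2\}\times\{0,\dots,q-1\}^{d-1}$, and use $v_u$ as the tile counts of segment $u$. A sign vector is balanced exactly when (8) vanishes for every $\phi$ that is odd in $t$ and has degree at most $\Delta$ in each variable. This holds if $\sum_us_uv_u=0$.

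For the converse, $D$ maps $t^{2a+1}$ to an odd polynomial of degree exactly $2a-1$ when $a\ge1$. Hence every $t\psi(t^2)$ with $\deg\psi<q$ is the image of an odd polynomial of degree at most $\Delta$. These polynomials take arbitrary values at $q$ distinct positive points. Multiplying by Lagrange polynomials in the colours, we can make $D\phi$ equal to one at any chosen type and zero at all the others. By (8), the corresponding coordinate of $\sum_us_uv_u$ is zero. ∎

### 4.4 PUTTING EVERYTHING TOGETHER

ETH asserts that, for some $c>0$, 3-SAT on $n$ variables has no $O(2^{cn})$-time algorithm. Randomised ETH asserts the same for bounded-error algorithms. Let $\ell$ denote the number of variables plus the number of clauses of a formula.

**Lemma 4** *(Impagliazzo et al., 2001) Under ETH there is $c_0>0$ such that 3-SAT has no $O(2^{c_0\ell})$-time algorithm. Under randomised ETH the same holds for bounded-error algorithms.*

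The next lemma is the textbook reduction to subset sum, with its digits packed into $r$ groups. Appendix A.3 gives the proof.

**Lemma 5** *From a 3-CNF formula and $r\ge1$, one can compute in time polynomial in $\ell$ and $r$ vectors $v_1,\dots,v_{2\ell+1}\in\mathbb Z_{\ge0}^r$ whose entries add up to at most $r7^{\lceil\ell/r\rceil}$, such that the formula is satisfiable if and only if $\sum_us_uv_u=0$ for some signs $s_u$.*

Lemmas 5, 3 and 2 turn a formula into a training set. Any training algorithm then gives a **satisfiability test**: run it with $\varepsilon\le\gamma$, read off $s$ as in Lemma 2, and accept if $s\in\{\pm1\}^N$ and $\sum_us_uv_u=0$. An unsatisfiable formula is never accepted. For a satisfiable formula the optimum is $R_0$, so Lemma 2 guarantees acceptance. The test never evaluates an exponential.

**Theorem 1** *Fix $d,B\ge1$.*

*(a) Bounded training can be solved in time $\mathrm{poly}\cdot(1/\varepsilon)^{O(\kappa^d)}$, with output in $[-B,B]^{d\times F}$.*

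*(b) Under ETH there is $c>0$ such that it cannot be solved in time $\mathrm{poly}\cdot(1/\varepsilon)^{c\kappa^d}$. This holds even if the output may be unbounded, the bins are equally spaced, and $K$ is the normalised adjacency matrix with self-loops of a cycle.*

*Proof.* Part (a) is proved in Appendix A.1. For (b), put

$$q=\big\lceil(\ell/\log\ell)^{1/(d+1)}\big\rceil,\qquad r=q^d,\qquad \Lambda=\ell^{1/(d+1)}(\log\ell)^{d/(d+1)}.$$

Then $\ell/r\le\Lambda$ and $q\log q=O(\Lambda)$. Hence $F$, $1/\gamma$ and the time to write the training set are all $2^{O(\Lambda)}=2^{o(\ell)}$. Take $\varepsilon=2^{-\lceil C\Lambda\rceil}$, with the constant $C$ large enough that $\varepsilon\le\gamma$. Then

$$\kappa^d\log(1/\varepsilon)=O\big(\Lambda^{d+1}/\log^d\ell\big)=O(\ell).$$

The satisfiability test would run in time $2^{O(c\ell)+o(\ell)}$. For small $c$ this contradicts Lemma 4.

It remains to place the examples on a graph. On a cycle with $3m$ vertices, the stated filter averages each vertex with its two neighbours. Split the cycle into consecutive triples, one per example. Give all three vertices that example's feature and label the middle one. Its filtered feature is the required one. ∎

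The hardness does not need informative input features. If $X$ is the all-ones column and $K$ is the adjacency matrix, the filtered feature of a vertex is its degree. In this case no bound on the parameters is needed.

**Theorem 2** *Consider connected graphs of maximum degree $\Delta$, with all-ones scalar input features and the adjacency filter. The task is to find $\Theta$ with $R_S(\Theta)\le\inf_{\Theta'\in\mathbb R^F}R_S(\Theta')+\varepsilon$.*

*(a) It can be solved in time $\mathrm{poly}\cdot(F/\varepsilon)^{O(\Delta)}$.*

*(b) Under ETH there is $c>0$ such that it cannot be solved in time $f(\Delta)\cdot\mathrm{poly}\cdot(F/\varepsilon)^{c\Delta}$, for any function $f$ and any polynomial independent of $\Delta$.*

*(c) With $\varepsilon$ written in binary, it is NP-hard for $\Delta=3$.*

*Parts (b) and (c) hold on trees, with equally spaced bins.*

*Proof.* Part (a) is proved in Appendix A.1. For the lower bounds, take a path on $2\Delta$ vertices and attach leaves so that the path contains two vertices of each degree $1,\dots,\Delta$. These vertices carry the examples of Section 4.2 for $d=1$. Replacing the features $k/\Delta$ by $k$ only rescales $\Theta$.

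For (b), fix $q$ and take $r=q$ and $\Delta=2q+1$. With constants depending on $q$, we have $F=O(7^{\ell/q})$ and $1/\gamma=O(F^5)$. Since $\Delta\le3q$, this gives $(F/\gamma)^{c\Delta}=O(7^{18c\ell})$. The polynomial factor and the construction cost $O(2^{C'\ell/q})$, where $C'$ is independent of $q$. Choosing $c$ small and then $q$ large contradicts Lemma 4.

For (c), take an instance $t_1,\dots,t_N$ of the NP-complete problem Partition Karp (1972), scaled so that every $t_u\ge3$. Give segment $u$ a single tile with parameter $t_u$. Since $Dt=0$ and $Dt^3=6t$, equation (8) shows that $s$ is balanced exactly when $\sum_us_ut_u=0$. Here $F=6N+1$. Both $\log(1/\gamma)$ and the bit lengths of the labels are polynomial in the length of the instance. Lemma 2 completes the reduction. ∎

We can now answer the question of Section 1. For a distribution $\mathcal D$ of examples, let $R_{\mathcal D}$ be the expected loss.

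**Corollary 1** *Assume randomised ETH, and fix $d,B\ge1$ and $C,\alpha>0$. No randomised polynomial-time algorithm maps $m$ independent examples to parameters $\Theta$ satisfying*

$$\mathbb E\,R_{\mathcal D}(\Theta)-\min_{\Theta'\in[-B,B]^{d\times F}}R_{\mathcal D}(\Theta')\le CF^Cm^{-\alpha}$$

*for all $m$ and $F$, with equally spaced bins, and for all finitely supported $\mathcal D$ with rational labels and rational filtered features in $[0,1]^d$.*

*Proof.* Let $\mathcal D$ be uniform on the training set of Theorem 1(b), so that $R_{\mathcal D}=R_S$. Draw $\lceil(3CF^C/\gamma)^{1/\alpha}\rceil=2^{o(\ell)}$ examples and run the algorithm. If the formula is satisfiable, then $R_{\mathcal D}(\Theta)-R_0$ is non-negative and has mean at most $\gamma/3$. By Markov's inequality, the satisfiability test accepts with probability at least $2/3$. It never accepts an unsatisfiable formula, and it takes time $2^{o(\ell)}$. This contradicts Lemma 4. ∎

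## 5 DISCUSSION

**The obstacle is computational:** The loss is $O(1)$-Lipschitz in the maximum norm of $\Theta$. A net of the parameter box and Hoeffding's inequality therefore give the exact empirical minimiser an expected excess risk of $O(\sqrt{F\log m/m})$. Corollary 1 says that no efficient method achieves any bound of this form. It applies to every polynomial-time choice of modified gradient, step size, momentum or initialisation.

**Comparison with cross entropy:** Cross entropy is convex in $\Theta$, so projected gradient descent solves its analogue of (2) in time polynomial in the input length and $1/\varepsilon$. Under ETH the two losses thus have different training complexity, although their known stability bounds have the same form. The separation occurs for a filter whose largest absolute eigenvalue is one.

**Scope:** The lower bounds concern algorithms that return parameters of this network, and they use labels that it cannot fit exactly. They do not exclude other kinds of predictor. We treat the exact loss on the line, which is the setting of the theory of Yadati et al. (2021). We do not treat the Sinkhorn loss or the cost matrix of their experiments.

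## 6 CONCLUSION

Under ETH, we have determined the complexity of Wasserstein training for one-layer GNNs with bins on a line and bounded features and parameters. In each fixed feature dimension $d$ it is $(1/\varepsilon)^{\Theta(\kappa^d)}$, up to a polynomial factor. Under randomised ETH, the known generalisation bound therefore cannot be strengthened to a polynomial excess risk bound for any efficient training rule, even with scalar features.

## A APPENDIX

The appendix has three parts:

1. Time complexity of the algorithms
2. Proof of Lemma 2
3. Proof of Lemma 5

### A.1 TIME COMPLEXITY OF THE ALGORITHMS

Let $1/\delta$ be an integer with $\delta=\Theta(\varepsilon)$, where the ratio $\delta/\varepsilon$ is sufficiently small.

#### A.1.1 PROOF OF THEOREM 1(a)

**Chunks:** In the parameter box, all weights $e^{\langle x,\theta_j\rangle}$ lie in $[e^{-dB},e^{dB}]$. Start from an optimal matrix and make three changes.

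1. Round the columns to $Q=\delta\mathbb Z^d\cap[-B,B]^d$. Each $P_i$ changes by $O(\delta)$.
2. Partition $[0,1]$ into $1/\delta$ intervals of length $\delta$. Among the bins of each interval, permute the columns so that equal ones are adjacent. Every interval keeps its predicted mass, so each prediction moves by at most $\delta$ in $W_1$. There are now at most $|Q|/\delta$ runs of equal columns.
3. Cut the bins into chunks of length $\lceil\delta^2F/|Q|\rceil$, the last possibly shorter. Replace every column by the first column of its chunk. Only chunks containing a boundary between runs are affected, so at most $\delta F$ columns change. Each $P_i$ changes by $O(\delta)$.

Thus some candidate is within $O(\delta)$ of the optimum, and $J\le|Q|/\delta^2+1$.

**Signatures:** Taylor's theorem gives

$$\Big|e^{\langle x,\theta\rangle}-\sum_{|k|\le\nu}\frac{x^k\theta^k}{k!}\Big|\le\frac{e^{dB}(dB)^{\nu+1}}{(\nu+1)!}\le\delta$$

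for some $\nu=O(\kappa)$. For a chunk with $n_a$ bins and for $|k|\le\nu$, define

$$\tau_a(\theta)_k=\Big\lfloor\frac{Jn_a\theta^k}{\delta F}\Big\rfloor,\qquad \Phi_x(\pi)=\frac{3^{dB}\delta}{J}\sum_{|k|\le\nu}\frac{x^k\pi_k}{k!},\qquad\lambda=\frac{3^{dB}}F.$$

Since $\sum_k|x^k|/k!\le e^d$, condition (3) holds with error $3^{dB}(1+e^d)\delta$. The total weight multiplied by $\lambda$ is at least one, so every candidate is admissible.

The signature length is $r=\binom{\nu+d}{d}=O(\kappa^d)$. The numbers $J$, $|Q|$ and $U=JB^\nu/\delta+1$ are polynomial in $1/\varepsilon$. Each edge cost is a rational number computable in time polynomial in the input length and $1/\varepsilon$. Lemma 1 gives error $O(\delta)\le\varepsilon$ in time $\mathrm{poly}\cdot(1/\varepsilon)^{O(\kappa^d)}$. ∎

#### A.1.2 PROOF OF THEOREM 2(a)

Take $\Theta$ within $\delta$ of the infimum and shift it so that $\max_j\theta_j=0$. Round each $w_j=e^{\theta_j}\in(0,1]$ up to a multiple of $\delta/(F\Delta)$. For $1\le k\le\Delta$, each prefix sum of the $w_j^k$ changes by at most $\delta$, and the total is at least one. Hence the risk changes by at most $2\delta$.

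Use single bins as chunks, and let $Q$ consist of the logarithms of the $F\Delta/\delta$ possible rounded values. Put

$$\tau_j(\theta)_k=\lfloor Fe^{k\theta}/\delta\rfloor,\qquad\Phi_k(\pi)=\delta\pi_k/F,\qquad\lambda=1.$$

The signatures can be computed in rational arithmetic. Condition (3) holds, and the rounded matrix is admissible. Lemma 1 applies with $J=F$, $U=F/\delta$ and $r=\Delta$, giving time $\mathrm{poly}\cdot(F/\varepsilon)^{O(\Delta)}$. Finally, approximate the output by rationals to within $\delta/\Delta$. This changes every logit by at most $\delta$, and the risk by $O(\delta)$. ∎

### A.2 PROOF OF LEMMA 2

Put

$$H=2^dF,\qquad \rho=\frac1{20n^2d\Delta M(2M)^{d\Delta}},\qquad \xi=\frac{\rho}{4H^2(2/h)^{d\Delta}},\qquad\gamma=\frac{2\xi}{mn}.$$

Then $1/\gamma\le F^5(\Delta M)^{O(\Delta)}$.

#### A.2.1 FROM SIGNS TO PARAMETERS

Let $s$ be balanced and set $\theta_{j,l}=\Delta\log(1+hg^s_{j,l})$. Since $|hg^s_{j,l}|\le1/(2\Delta)$, these entries lie in $[-1,1]$. At feature $k/\Delta$, bin $j$ has weight $(\mathbf 1+hg_j^s)^k$. By balance and (6), the weights add up to $Z_k$.

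Bin $0$ has weight one, so $P_0=1/Z_k$ and the bands in the third row of the table are met. Those in the second row are met by definition. For $k=e_1$, a bin $i$ in segment $u$ has $P_i=(i+1+hs_uA_i)/F$, which is an endpoint of its band. Equation (7) gives $R_S(\Theta)=R_0$.

#### A.2.2 FROM PARAMETERS TO SIGNS

Suppose $R_S(\Theta)\le R_0+\gamma$. By (7), every cumulative sum is within $\xi$ of its band. Subtracting $\theta_0$ from all columns leaves the predictions unchanged. Define $z_j\in\mathbb R^d$ and related sums by

$$1+hz_{j,l}=e^{(\theta_{j,l}-\theta_{0,l})/\Delta},\qquad \widehat Z_k=\sum_{j=0}^n(\mathbf 1+hz_j)^k,\qquad a_i=\sum_{j\le i}z_{j,1}.$$

Note that $z_0=0$.

**Step 1: the constraints hold approximately.** The band at bin $0$ gives $|1/\widehat Z_k-1/Z_k|\le\xi\le1/(2H)$. Since $Z_k\le H$, we obtain

$$\widehat Z_k\le2H,\qquad|\widehat Z_k-Z_k|\le2H^2\xi.$$

This also holds for $k=0$, where both sums equal $F$. Consequently, for $k\neq0$, each unnormalised prefix sum $\widehat Z_kP_i$ is within $4H^2\xi\le h\rho$ of the interval $Z_k[L_{k,i},U_{k,i}]$. This includes $i=n$. Applying it to the unit vectors $k=e_l$ gives

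$$|a_i|\le|A_i|+\rho,\qquad |z_{j,l}-g_{j,l}|\le2\rho\quad(l\ge2). \tag{9}$$

By binomial inversion,

$$\sum_jz_j^k=h^{-|k|}\sum_{k'\le k}(-1)^{|k|-|k'|}\binom k{k'}\widehat Z_{k'}.$$

By (6), the same formula expresses $\mu_k$ through the $Z_{k'}$. Therefore

$$\Big|\sum_jz_j^k-\mu_k\Big|\le(2/h)^{|k|}\,2H^2\xi\le\rho\qquad(k\in I). \tag{10}$$

**Step 2: every step has nearly its largest possible length.** By (5) and (9), $|z_{j,1}|\le G_j+2\rho$ for $1\le j\le n$. Hence $z_{j,1}^2\le G_j^2+8M\rho$. On the other hand, (10) with $k=2e_1$ gives $\sum_jz_{j,1}^2\ge\sum_jG_j^2-\rho$. Subtracting the upper bounds for the other $n-1$ steps gives $z_{j,1}^2\ge G_j^2-8nM\rho$. Since $G_j\ge1$,

$$|z_{j,1}|\ge G_j-8nM\rho. \tag{11}$$

**Step 3: each segment has one sign.** By (5), (9) and (11),

$$|a_j|\ge|z_{j,1}|-|a_{j-1}|\ge|A_j|-9nM\rho.$$

Since $9nM\rho<1$, the number $a_j$ is non-zero whenever $A_j$ is. Suppose $A_{j-1}$ and $A_j$ are both non-zero, and $a_{j-1}$ and $a_j$ have the same sign. Then

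$$|z_{j,1}|\le\max(|a_{j-1}|,|a_j|)\le G_j-1+\rho,$$

which contradicts (11). So the $a_j$ alternate in sign inside each segment. There are therefore signs $s_u$ with $|a_j-s_uA_j|\le9nM\rho$ throughout segment $u$, endpoints included. Together with (9), this gives

$$\|z_j-g_j^s\|_\infty\le18nM\rho<1.$$

The first step of each segment of the zigzag is a positive integer. Thus $s_u$ is the sign of $z_{j(u),1}$, which is the sign of $\theta_{j(u),1}-\theta_{0,1}$.

**Step 4: the signs are balanced.** Both $z_j$ and $g_j^s$ lie in $[-2M,2M]^d$. On this box, each monomial $z^k$ with $k\in I$ is $d\Delta(2M)^{d\Delta}$-Lipschitz in the maximum norm. By (10),

$$\Big|\sum_j(g_j^s)^k-\mu_k\Big|\le\rho+18n^2d\Delta M(2M)^{d\Delta}\rho<1.$$

The left side is an integer, so it is zero. Hence $s$ is balanced. ∎

### A.3 PROOF OF LEMMA 5

Use one coordinate for each variable and one for each clause. For each literal, take the indicator vector of its variable and of the clauses containing that literal. For each clause, take two copies of its unit vector. Let $w$ equal $1$ on the variables and $3$ on the clauses. A subset of these $2\ell$ vectors with sum $w$ must select one literal per variable and at least one literal in each clause. Conversely, any such selection can be completed with the unit vectors. So such a subset exists exactly when the formula is satisfiable.

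The sum $\sigma$ of all the vectors is $2$ on the variables and at most $5$ on the clauses. Add the non-negative vector $2w-\sigma$, so that the total becomes $2w$. A signed sum is now zero exactly when the side not containing the added vector sums to $w$.

Finally, split the coordinates into $r$ groups of size at most $\lceil\ell/r\rceil$, some possibly empty, and read each group as a number in base $7$. Every coordinate of a signed sum lies in $[-6,6]$. A base-$7$ expression with such digits vanishes only if all its digits do, since its lowest non-zero digit would have to be divisible by $7$. Packing therefore preserves the solutions. In each packed coordinate the entries add up to less than $7^{\lceil\ell/r\rceil}$. ∎
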